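# A PONTRYAGIN PRINCIPLE WITH CONTACT CONDITIONS FOR MINIMAX CONTROL OF AN ELLIPTIC BILATERAL PROBLEM

Claude

*Autonomous unpublished manuscript*

## Abstract

We minimise the essential supremum of a function of the state and the control, subject to a semilinear elliptic variational inequality with two obstacles. The control domain is a Polish space. We strengthen the Pontryagin principle of Q. Chen (2003) and remove its extra continuity hypothesis. The minimum condition, over control values whose cost lies below the optimal level, now holds almost everywhere in the whole region. The obstacle multiplier is a finite measure on the contact set. It can be chosen to satisfy sign conditions outside explicit "locked" sets, even where the obstacles exert a force. A convexity assumption gives a minimum condition over the whole control domain, and smoothness in the space variable gives an energy–momentum identity. For additively separated data, with a cost independent of the control or with the convexity assumption, we also prove converse results. These characterise global optimality when, in addition, the force is affine and the cost convex in the state, and contact can be released at no extra cost.

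## 1. Introduction

We study the control system

$$
\begin{cases} y\in H^2(\Omega)\cap H_0^1(\Omega),\quad \varphi\le y\le\psi &\text{in }\Omega,\\ (Ay-f(x,y,u))(y-\varphi)\le0&\text{in }\Omega,\\ (Ay-f(x,y,u))(y-\psi)\le0&\text{in }\Omega,\end{cases}\tag{1.1}
$$

with the cost

$$
J(u)=\operatorname*{ess\,sup}_{x\in\Omega}L(x,y(x),u(x)).\tag{1.2}
$$

The model case is a loaded membrane between two obstacles, whose worst distance from a target shape is to be made small.

Minimax versions of Pontryagin's principle were given by Aronsson [1] and Barron [2] for ordinary differential equations, and by Yong [23] for elliptic equations. For variational inequalities with integral costs, see [3, 4, 5]. Sign conditions on the multipliers have mostly been studied for smooth costs and convex control sets. Strong stationarity goes back to Mignot [16], and it can fail under control constraints [22]. With state constraints, Neitzel and Wachsmuth [17] prove C-stationarity, and strong stationarity when the control is unconstrained.

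Our starting point is Chen's principle for (1.1)–(1.2) [7, Theorem 5.1]. It gives an adjoint equation $Az-f_yz=\lambda L_y+\mu$, and a minimum condition on the set $\Omega_0$ where $L$ is below the optimal value. That set may be null. Moreover, $\mu\in L^\infty(\Omega)^*$ is unrestricted. Hence every feasible pair satisfies the stated conclusion at its own cost level, with $z=0$ and $\mu=-\lambda L_y$.

Our main result, Theorem 4.1, improves this as follows.

* The minimum condition holds almost everywhere in $\Omega$, and $L$ need only be measurable in $x$.
* The multiplier $\mu$ is a finite measure on the contact set, and $z$ vanishes where the obstacles exert a force. Outside certain locked sets, $\mu$ can be given a sign even on the strictly active set, where strong stationarity imposes no sign.
* Under convexity or smoothness assumptions, further conditions link $\lambda$ to $z$. One of them requires smoothness only in $(x,y)$, and so applies to discrete control domains.

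Theorem 5.2 gives converse results for additively separated data, under the assumptions stated there. Two examples exhibit nonoptimal controls that are rejected only by the new conditions. We do not prove the product sign condition of C-stationarity.

The proof uses no regularisation. A uniform violation of the contact conditions changes the state by at most the size of the violation, so the sup norm is an exact penalty. A separation argument then treats all variations at once.

Several ingredients are borrowed. The reaction is treated as a control in [3], and diffuse spike variations are used in [14]. Multipliers for each branch of a complementarity constraint are familiar in finite dimensions [19]. Finitely additive multipliers and changes of the independent variable belong to the Dubovitskii–Milyutin theory [9, 10]. Christof and Wachsmuth [8] reduce Tikhonov-regularised obstacle problems to state-constrained ones, and obtain unique solvability for subharmonic obstacles and convex costs. Their reduction is the closest precedent for our release of contact and for Theorem 5.2 (iii).

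We keep the standing assumptions of [7].

(H₁) $\Omega\subset\mathbb R^n$ is a bounded $C^{1,1}$ domain, $U$ is a Polish space, and $\mathscr U$ is the set of measurable maps $\Omega\to U$. The obstacles lie in $W^{2,q}(\Omega)$ for all finite $q$, with $\varphi\le\psi$ in $\Omega$ and $\varphi\le0\le\psi$ on $\partial\Omega$.

(H₂) $Ay=-\sum D_j(a_{ij}D_iy)$ is uniformly elliptic, with $a_{ij}=a_{ji}\in C^1(\overline\Omega)$. Its bilinear form is $a(\cdot,\cdot)$.

(H₃) $f$ is measurable in $x$ and $C^1$ in $y$, and $f,f_y$ are continuous in $(y,u)$. For some $K$, we have $-K\le f_y\le0$ and $|f(x,0,u)|\le K$.

(H₄) $L$ is measurable in $x$ and $C^1$ in $y$. The functions $L,L_y$ are continuous in $(y,u)$ and bounded on each set $\Omega\times[-M,M]\times U$.

Fix $p>\max\{n,2\}$ and put $p'=p/(p-1)$. Each $u\in\mathscr U$ has a unique state $y_u$, and the states form a bounded set in $W^{2,p}(\Omega)\subset C^1(\overline\Omega)$ [7, Proposition 2.1]. We call $(y_u,u)$ a feasible pair. Its *reaction* $\xi_u=Ay_u-f(\cdot,y_u,u)$ satisfies

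$$
\xi_u\le0\ \text{ a.e. on }\{y_u>\varphi\},\qquad \xi_u\ge0\ \text{ a.e. on }\{y_u<\psi\}.\tag{1.3}
$$

Let $K_0$ bound $|L_y|$ for $|y|\le1+\max\{\|\varphi\|_\infty,\|\psi\|_\infty\}$.

DEFINITION 1.1. A feasible pair $(\bar y,\bar u)$ is *stationary* if for each $\varepsilon>0$ there is $\delta>0$ such that
$$J(u)\ge J(\bar u)-\varepsilon\|y_u-\bar y\|_\infty\quad\text{whenever }\|y_u-\bar y\|_\infty\le\delta .$$

PROBLEM (M). Minimise $J$ over $\mathscr U$.

Every optimal pair of Problem (M) is stationary.

## 2. State equation

**2.1. Linear equations.** Let $C_0(\Omega)$ be the space of continuous functions on $\overline\Omega$ that vanish on $\partial\Omega$, and let $\mathscr M(\Omega)=C_0(\Omega)^*\subset W^{-1,p'}(\Omega)$. The norm of $W^{-1,p}(\Omega)$ is written $\|\cdot\|_{-1,p}$. "Quasi everywhere" (q.e.) means at all points of $\Omega$ outside a set of capacity zero. We use the following standard facts [12, 15, 20, 21].

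(F1) For measurable $c$ with $0\le c\le K$, the operator $A+c:W_0^{1,q}\to W^{-1,q}$ is an isomorphism for $1<q<\infty$. Also $\|(A+c)^{-1}r\|_\infty\le C\|r\|_{-1,p}$, with $C$ independent of $c$.

(F2) The Green function $G$ of $A$ is symmetric, nonnegative, continuous off the diagonal and zero on the boundary. For $n=1$ it is continuous. For $n\ge2$ it satisfies $G(x,x')\le C\,\Gamma(|x-x'|)$, where $\Gamma(t)=t^{2-n}$ if $n\ge3$ and $\Gamma(t)=\log(2\operatorname{diam}\Omega/t)$ if $n=2$.

(F3) If $z\in W_0^{1,p'}$ and $Az\in\mathscr M(\Omega)$, then the truncations of $z$ lie in $H_0^1$. The potential $G(Az)$ is a quasi-continuous representative of $z$, and we always use it.

(F4) Nonnegative elements of $H^{-1}$ do not charge sets of capacity zero. If $B$ is closed and a function in $H_0^1(\Omega)$ vanishes q.e. on $B$, then it belongs to $H_0^1(\Omega\setminus B)$.

For a closed set $B\subset\overline\Omega$, let $\mathscr S(B)$ be the convex cone of finite nonnegative measures $\sigma$ with compact support in $B\cap\Omega$ and $G\sigma\in C_0(\Omega)$. By (F3), such measures belong to $H^{-1}$.

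LEMMA 2.1. *Let $0\le c\le K$, $z\in W_0^{1,p'}$ and $(A+c)z=\omega\in\mathscr M(\Omega)$.*

(i) *If $\sigma\in\mathscr S(B)$, then $w=(A+c)^{-1}\sigma\in H_0^1\cap C_0(\Omega)$ and $\int w\,d\omega=\int z\,d\sigma$.*

(ii) *We have $z\ge0$ q.e. on $B$ if and only if $\int z\,d\sigma\ge0$ for all $\sigma\in\mathscr S(B)$.*

PROOF. (i) We have $w=G\sigma-(A+c)^{-1}(cG\sigma)\in H_0^1\cap C_0(\Omega)$. By symmetry and Fubini's theorem,
$$\int w\,d\omega=\int G\sigma\,d\omega-\int cz\,G\sigma\,dx=\int G\sigma\,d(Az)=\int z\,d\sigma .$$

(ii) Necessity follows from (F4). For sufficiency, suppose that $E=B\cap\{z<0\}$ has positive capacity. It is enough to find a nonzero $\sigma\in\mathscr S(B)$ carried by $E$. For $n=1$, take a Dirac mass.

For $n\ge2$, Frostman's theorem [13] gives a nonzero measure $\sigma\ge0$ on a compact subset of $E$ with bounded $\Gamma$-potential. Hence
$$I_r(x)=\int_{|x-x'|<r}\Gamma(|x-x'|)\,d\sigma(x')\to0\quad(r\to0)$$
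for every $x$. By Egorov's theorem, we may restrict $\sigma$ to a compact set of positive measure so that this convergence is uniform on $\operatorname{supp}\sigma$.

For arbitrary $x$, let $x^*$ be a nearest point of $\operatorname{supp}\sigma$. Then $|x^*-x'|\le2|x-x'|$ for $x'$ in the support, so $I_r(x)\le CI_{2r}(x^*)$. Thus $I_r\to0$ uniformly on $\overline\Omega$. By (F2), $G\sigma$ is the uniform limit of the functions $\int\min\{G(\cdot,x'),j\}\,d\sigma(x')\in C_0(\Omega)$. ∎

**2.2. Stability under violation of the contact conditions.**

PROPOSITION 2.2. *Let $u\in\mathscr U$, $\varepsilon\ge0$ and $y\in H_0^1\cap C_0(\Omega)$ satisfy*
$$\varphi-\varepsilon\le y\le\psi+\varepsilon,\qquad Ay=f(\cdot,y,u)+\xi_1-\xi_2+r .$$
*Suppose that $r\in W^{-1,p}$, and that $\xi_1,\xi_2\in H^{-1}$ are nonnegative with*
$$\operatorname{supp}\xi_1\subset\{y\le\varphi+\varepsilon\},\qquad\operatorname{supp}\xi_2\subset\{y\ge\psi-\varepsilon\}.$$
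*Then $\|y-y_u\|_\infty\le\varepsilon+C\|r\|_{-1,p}$, where $C$ depends only on $A,\Omega,K,p$.*

PROOF. Write $f(\cdot,y,u)-f(\cdot,y_u,u)=-c(y-y_u)$ with $0\le c\le K$. Put $\zeta=(A+c)^{-1}r$ and $\eta=y-y_u-\zeta$. Then
$$(A+c)\eta=\xi_1-\xi_2-\xi_u .$$
Let $M>\varepsilon+\|\zeta\|_\infty$. On the compact set $\{\eta\ge M\}\subset\Omega$ we have $y-y_u>\varepsilon$, and therefore $y>\varphi+\varepsilon$ and $y_u<\psi$. This set misses $\operatorname{supp}\xi_1$, and $\xi_u\ge0$ on it by (1.3). Testing with $(\eta-M)^+$ gives $a((\eta-M)^+,(\eta-M)^+)\le0$, so $\eta\le M$. Symmetrically, $\eta\ge-M$. Hence $\|y-y_u\|_\infty\le\varepsilon+2\|\zeta\|_\infty$, and (F1) applies. ∎

## 3. Variations

From now on $(\bar y,\bar u)$ is a feasible pair, $\bar J=J(\bar u)$ and $\bar\xi=\xi_{\bar u}$. We write $f[v]=f(\cdot,\bar y,v)$ and $\bar f=f[\bar u]$, and likewise for $L$ and for derivatives. The contact sets are
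$$C_\varphi=\{x\in\overline\Omega:\bar y=\varphi\},\qquad C_\psi=\{x\in\overline\Omega:\bar y=\psi\}.$$
Supports of functions are essential supports in $\overline\Omega$.

**3.1. Mixing and transport of controls.**

LEMMA 3.1. *Let $y\in C(\overline\Omega)$ and $v_1,\dots,v_k\in\mathscr U$. Let $\theta_i\ge0$ be measurable with $\sum\theta_i=1$. For each $\varepsilon>0$ there is $u\in\mathscr U$ with $u(x)\in\{v_1(x),\dots,v_k(x)\}$ and*
$$\Big\|f(\cdot,y,u)-\sum\theta_if(\cdot,y,v_i)\Big\|_{-1,p}<\varepsilon .$$

PROOF. For each cube $Q$ of a grid, split $Q\cap\Omega$ into measurable pieces of measures $\int_{Q\cap\Omega}\theta_i\,dx$. Let $E_i$ be the union of the $i$th pieces, and put $u=v_i$ on $E_i$. As the mesh tends to zero, $\chi_{E_i}\to\theta_i$ weakly star in $L^\infty$. The claim follows because $L^p$ embeds compactly in $W^{-1,p}$. ∎

For $X\in C_c^\infty(\Omega;\mathbb R^n)$ and small $\rho>0$, the map $T_\rho(x)=x+\rho X(x)$ is a diffeomorphism of $\Omega$. For $g\in L^p$, define $X\cdot\nabla g\in W^{-1,p}$ by
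$$\langle X\cdot\nabla g,\phi\rangle=-\int g\operatorname{div}(\phi X)\,dx .$$

LEMMA 3.2. *For $g\in L^p$,*
$$\|g\circ T_\rho^{-1}-g\|_{-1,p}\le C\rho\|g\|_{L^p},\qquad\|g\circ T_\rho^{-1}-g+\rho X\cdot\nabla g\|_{-1,p}=o(\rho).$$

PROOF. The first estimate follows by a change of variables from
$$\|(\phi\circ T_\rho)\det DT_\rho-\phi\|_{L^{p'}}\le C\rho\|\phi\|_{W^{1,p'}}.$$
The second holds for $g\in C_c^\infty(\Omega)$ by Taylor's formula. It extends to $L^p$ by density and the first estimate. ∎

**3.2. A multiplier rule.** A *reference system* consists of a measurable function $\xi_0$ lying pointwise between $0$ and $\bar\xi$, and functions $c,\ell,\kappa_1,\kappa_2\in L^\infty$ with
$$0\le c\le K,\qquad\operatorname{ess\,sup}\ell=\bar J,\qquad\kappa_1\le\kappa_2 .$$
Put $\bar g=A\bar y-\xi_0$ and $\kappa(w)=\max\{\kappa_1w,\kappa_2w\}$.

DEFINITION 3.3. A pair $(h,b)\in W^{-1,p}\times L^\infty$ is a *variation* if, for each $w\in C_0(\Omega)$, there are controls $u_\rho$ such that, with $y^\rho=\bar y+\rho w$ and as $\rho\downarrow0$,

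$$
\|f(\cdot,y^\rho,u_\rho)-\bar g-\rho(h-cw)\|_{-1,p}=o(\rho),\tag{3.1}
$$
$$
\operatorname{ess\,sup}L(\cdot,y^\rho,u_\rho)\le\operatorname{ess\,sup}\big(\ell+\rho b+\rho\kappa(w)\big)+o(\rho).\tag{3.2}
$$

Given closed sets $B_\varphi\subset C_\varphi$ and $B_\psi\subset C_\psi$, we shall impose the *contact conditions*

$$
\|\mu\|\le K_0,\qquad\mu\le0\ \text{ on }\Omega\setminus(C_\psi\cup B_\varphi),\qquad\mu\ge0\ \text{ on }\Omega\setminus(C_\varphi\cup B_\psi),\tag{3.3}
$$
$$
z\ge0\ \text{ q.e. on }B_\varphi,\qquad z\le0\ \text{ q.e. on }B_\psi .\tag{3.4}
$$

In particular, (3.3) says that $\mu$ vanishes off $C_\varphi\cup C_\psi$. In a differential equation, an element of $L^\infty(\Omega)^*$ acts through its restriction to $C_0(\Omega)$.

PROPOSITION 3.4. *Let $(\bar y,\bar u)$ be stationary, and let $\mathscr V\ni0$ be a convex cone of variations for a reference system. Let $B_\varphi,B_\psi$ be closed, with*
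$$\operatorname{supp}\xi_0^+\subset B_\varphi\subset C_\varphi,\qquad\operatorname{supp}\xi_0^-\subset B_\psi\subset C_\psi .$$
*Then there are $\lambda,\nu\in L^\infty(\Omega)^*$, $\mu\in\mathscr M(\Omega)$ and $z\in W_0^{1,p'}$ satisfying* (3.3), (3.4) *and*

$$
\lambda\ge0,\quad\langle\lambda,1\rangle=1,\quad\langle\lambda,\ell\rangle=\bar J,\quad\kappa_1\lambda\le\nu\le\kappa_2\lambda,\tag{3.5}
$$
$$
(A+c)z=\nu+\mu,\qquad z\xi_0=0\ \text{ a.e.},\qquad\langle h,z\rangle+\langle\lambda,b\rangle\ge0\quad\forall(h,b)\in\mathscr V.\tag{3.6}
$$

PROOF. The triples $(\lambda,\nu,\mu)$ satisfying (3.3) and (3.5) form a convex, weakly star compact set $\mathscr K$.

Take $(h,b)\in\mathscr V$, $\gamma\ge0$, $\sigma_1\in\mathscr S(B_\varphi)$ and $\sigma_2\in\mathscr S(B_\psi)$. Define $w\in H_0^1\cap C_0(\Omega)$ by

$$
(A+c)w=h-\gamma\xi_0+\sigma_1-\sigma_2 .\tag{3.7}
$$

Omitting maxima over empty sets, put
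$$\pi=\max\Big\{0,\ \max_{C_\psi\cup B_\varphi}w,\ \max_{C_\varphi\cup B_\psi}(-w)\Big\}.$$
Let $u_\rho$ be as in Definition 3.3. By (3.1),
$$Ay^\rho=f(\cdot,y^\rho,u_\rho)+\big[(1-\rho\gamma)\xi_0^++\rho\sigma_1\big]-\big[(1-\rho\gamma)\xi_0^-+\rho\sigma_2\big]+r_\rho,$$
where $\|r_\rho\|_{-1,p}=o(\rho)$. For small $\rho$ both brackets are nonnegative. The first is supported in $B_\varphi$, where $y^\rho\le\varphi+\rho\pi$. The second is supported in $B_\psi$, where $y^\rho\ge\psi-\rho\pi$.

For $\delta>0$, the compact set $\{w\ge\pi+\delta\}$ misses $C_\psi$, so $\psi-\bar y$ has a positive lower bound on it. Hence $y^\rho\le\psi+\rho(\pi+\delta)$ in $\Omega$ for small $\rho$. Similarly, $y^\rho\ge\varphi-\rho(\pi+\delta)$. Proposition 2.2 gives
$$\|y_{u_\rho}-y^\rho\|_\infty\le\rho\pi+o(\rho).$$
In particular $\|y_{u_\rho}-\bar y\|_\infty=O(\rho)$. Stationarity and (3.2) now yield

$$
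\bar J-o(\rho)\le J(u_\rho)\le\operatorname{ess\,sup}\big(\ell+\rho b+\rho\kappa(w)\big)+K_0\rho\pi+o(\rho).\tag{3.8}
$$

The functional $\operatorname{ess\,sup}$ is convex and continuous on $L^\infty$. Its subdifferential at $\ell$ is described by the first three conditions in (3.5). Thus (3.8) gives a $\lambda$ satisfying those conditions with
$$\langle\lambda,b+\kappa(w)\rangle+K_0\pi\ge0 .$$
Put $\nu=(\kappa_2\chi_{\{w\ge0\}}+\kappa_1\chi_{\{w<0\}})\lambda$. If $\pi=0$, put $\mu=0$. Otherwise $\pi$ is attained at a point $x\in\Omega$, and we put $\mu=K_0\operatorname{sign}(w(x))\delta_x$. Then $(\lambda,\nu,\mu)\in\mathscr K$ and

$$
\langle\lambda,b\rangle+\langle\nu,w\rangle+\int w\,d\mu\ge0 .\tag{3.9}
$$

The pairs $(w,b)$ arising from (3.7) form a convex set. The left side of (3.9) is affine in $(w,b)$, and it is affine and weakly star continuous on $\mathscr K$. By the minimax theorem [11], the infimum over $(w,b)$ commutes with the maximum over $\mathscr K$. So a single triple in $\mathscr K$ satisfies (3.9) for all these pairs.

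For this triple put $z=(A+c)^{-1}(\nu+\mu)$. By Lemma 2.1 (i), (3.9) becomes
$$\langle\lambda,b\rangle+\langle h,z\rangle-\gamma\int z\xi_0\,dx+\int z\,d\sigma_1-\int z\,d\sigma_2\ge0 .$$
Varying the data separately gives the inequality in (3.6), the inequality $\int z\xi_0\,dx\le0$ and, by Lemma 2.1 (ii), condition (3.4). Since (3.4) implies $z\xi_0\ge0$ a.e., we obtain $z\xi_0=0$. ∎

By the Yosida–Hewitt theorem [24], a nonnegative $\lambda\in L^\infty(\Omega)^*$ splits as $\lambda_a+\lambda_*$, with $0\le\lambda_a\in L^1$ and $\lambda_*\ge0$. Here $\lambda_*$ vanishes outside each member of a decreasing sequence of sets $E_k$ whose Lebesgue measures tend to zero.

LEMMA 3.5. *Let $\lambda\ge0$, $g_1\in L^1$ and $g_2\in L^\infty$. If $\int\beta g_1\,dx+\langle\lambda,\beta g_2\rangle\ge0$ for all $0\le\beta\in L^\infty$, then $g_1+\lambda_ag_2\ge0$ a.e. and $\langle\lambda_*,g_2\rangle\ge0$.*

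PROOF. For the first claim use functions $\beta$ vanishing on $E_k$. For the second take $\beta=\chi_{E_k}$ and let $k\to\infty$. ∎

## 4. Necessary conditions

For $s\ge0$ put
$$U_s(x)=\{\bar u(x)\}\cup\{u\in U:L(x,\bar y(x),u)<\bar J-s\}.$$
If $L$ does not depend on $u$, put $U_s(x)=U$ instead. The set on which such control values can overcome the reaction is
$$R_s=\big\{x\in\Omega:\ \bar\xi(x)\big(f(x,\bar y(x),u)-A\bar y(x)\big)>0\ \text{ for some }u\in U_s(x)\big\}.$$
Define
$$F_\varphi^s=\operatorname{supp}(\bar\xi^+\chi_{\Omega\setminus R_s}),\qquad F_\psi^s=\operatorname{supp}(\bar\xi^-\chi_{\Omega\setminus R_s}).$$
The *locked sets* are $F_\varphi=\bigcap_{s>0}F_\varphi^s\subset C_\varphi$ and $F_\psi=\bigcap_{s>0}F_\psi^s\subset C_\psi$. Finally, let $\kappa_1^s(x)$ and $\kappa_2^s(x)$ be the minimum and maximum of $L_y(x,y,\bar u(x))$ over $|y-\bar y(x)|\le s$.

The following assumptions are optional. Each one adds a conclusion.

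(H₅) For a.e. $x$ and all $y$, the set $\{(f(x,y,u),t):u\in U,\ t\ge L(x,y,u)\}$ is convex.

(H₆) $U\subset\mathbb R^N$ is closed and convex, and $f,L$ are $C^1$ in $(y,u)$. For bounded $y$, their derivatives are bounded and uniformly continuous in $(y,u)$, uniformly in $x$.

(H₇) $f,L$ are $C^1$ in $(x,y)$. For bounded $y$, their derivatives are bounded and uniformly continuous in $(x,y)$, uniformly in $u$.

If (H₆) and (H₇) are used together, the uniform continuity is required jointly in $(x,y,u)$. Assumption (H₅) follows from the Cesari condition used for existence in [7]. Under (H₇) we write $Df[v]=f_x[v]+f_y[v]\nabla\bar y$, and define $DL[v]$ in the same way.

THEOREM 4.1. *Assume* (H₁)–(H₄). *Let $(\bar y,\bar u)$ be optimal, or merely stationary. Choose any closed sets with $F_\varphi\subset B_\varphi\subset C_\varphi$ and $F_\psi\subset B_\psi\subset C_\psi$. Then there are $z\in W_0^{1,p'}(\Omega)$, $\lambda,\nu\in L^\infty(\Omega)^*$ and $\mu\in\mathscr M(\Omega)$ which satisfy the contact conditions* (3.3), (3.4) *and*

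$$
Az-\bar f_yz=\nu+\mu,\qquad z\bar\xi=0\ \text{ a.e.},\tag{4.1}
$$
$$
\lambda\ge0,\quad\langle\lambda,1\rangle=1,\quad\langle\lambda,\bar J-\bar L\rangle=0,\quad\kappa_1^s\lambda\le\nu\le\kappa_2^s\lambda\quad(0<s\le1),\tag{4.2}
$$
$$
z(x)\bar f(x)=\min_{u\in U_0(x)}z(x)f(x,\bar y(x),u)\qquad\text{a.e. in }\Omega .\tag{4.3}
$$

*If, for bounded $y$, $L_y$ is uniformly continuous in $y$, uniformly in $(x,u)$, then $\nu=\bar L_y\lambda$.*

*The same multipliers can be chosen to satisfy each of the following statements whose assumption holds.*

(a) *Under* (H₅), *$\langle\lambda_*,L[v]-\bar L\rangle\ge0$ for all $v\in\mathscr U$, and a.e. in $\Omega$*

$$
z\bar f+\lambda_a\bar L=\min_{u\in U}\{zf(x,\bar y,u)+\lambda_aL(x,\bar y,u)\}.\tag{4.4}
$$

(b) *Under* (H₆), *for every $e\in L^\infty(\Omega;\mathbb R^N)$ such that $\bar u+\rho e\in\mathscr U$ for some $\rho>0$,*

$$
\int z\bar f_u\cdot e\,dx+\langle\lambda,\bar L_u\cdot e\rangle\ge0 .\tag{4.5}
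$$

(c) *Under* (H₇), *the Hamiltonian $z\bar f$ has bounded variation, and in the sense of distributions*

$$
\nabla(z\bar f)=\bar f\,\nabla z+z\,Df[\bar u]+DL[\bar u]\,\lambda .\tag{4.6}
$$

PROOF. Fix $0<s\le1$, and let $\mathscr U_s$ be the set of controls with $v(x)\in U_s(x)$ a.e.

*Step 1: release of contact.* The value $\bar u(x)$ never satisfies the inequality defining $R_s$, so the values that do satisfy it form an open subset of $U$. A countable dense subset of $U$ therefore shows that $R_s$ is measurable. It also provides $v^*\in\mathscr U_s$ with $\bar\xi(f[v^*]-A\bar y)>0$ on $R_s$ and $v^*=\bar u$ elsewhere.

Put $\theta=\bar\xi/(f[v^*]-\bar f)\in(0,1)$ on $R_s$, and $\theta=0$ elsewhere. We use the reference system
$$\xi_0=\bar\xi\chi_{\Omega\setminus R_s},\quad c=-(1-\theta)\bar f_y-\theta f_y[v^*],\quad\ell=\bar L,\quad\kappa_i=\kappa_i^s .$$
Then $\bar g=(1-\theta)\bar f+\theta f[v^*]$.

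*Step 2: a cone of variations.* Take finitely many $v_i\in\mathscr U_s$ and $v_j'\in\mathscr U$, nonnegative $\alpha_i,\beta_j\in L^\infty$, a direction $e$ as in (b), and $X\in C_c^\infty(\Omega;\mathbb R^n)$. Terms containing $\beta_j$, $e$ or $X$ are omitted unless (H₅), (H₆) or (H₇), respectively, is assumed. Set

$$
\begin{aligned}
h_0&=\sum\alpha_i(f[v_i]-\bar g)+\theta X\cdot Df[v^*]\\
&\qquad+(1-\theta)\Big\{\sum\beta_j(f[v_j']-\bar f)+\bar f_u\cdot e+X\cdot Df[\bar u]\Big\},\\
h&=h_0-X\cdot\nabla\bar g,\\
b&=\sum\beta_j(L[v_j']-\bar L)+\bar L_u\cdot e+X\cdot DL[\bar u].
\end{aligned}
$$

These pairs $(h,b)$ form a convex cone. We show that they are variations.

Fix $w\in C_0(\Omega)$. For a control $v$ put
$$f^\rho[v](x)=f(T_\rho x,y^\rho(T_\rho x),v(x)),$$
and define $L^\rho[v]$ in the same way. Since $\bar y\in C^1(\overline\Omega)$ and $w$ is uniformly continuous,

$$
y^\rho\circ T_\rho=\bar y+\rho(w+X\cdot\nabla\bar y)+o(\rho)\quad\text{uniformly.}\tag{4.7}
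$$

In particular $f^\rho[v]-f[v]$ and $L^\rho[v]-L[v]$ are uniformly $O(\rho)$.

Write $\alpha=\sum\alpha_i$ and $\beta=\sum\beta_j$. For small $\rho$ there is a control $\hat u$, depending on $\rho$, such that

$$
\begin{aligned}
f^\rho[\hat u]&=(1-\rho\beta)f^\rho[\bar u+\rho e]+\rho\sum\beta_jf^\rho[v_j'],\\
L^\rho[\hat u]&\le(1-\rho\beta)L^\rho[\bar u+\rho e]+\rho\sum\beta_jL^\rho[v_j'].
\end{aligned}\tag{4.8}
$$

If there are no $\beta_j$, take $\hat u=\bar u+\rho e$. Otherwise (H₅) solves (4.8) pointwise. A measurable solution exists by Aumann's theorem: a multifunction with measurable graph and nonempty values in a Polish space has a Lebesgue measurable selection [6].

For $v\in\mathscr U_s$, let $\hat v=\hat u$ on $\{v=\bar u\}$ and $\hat v=v$ elsewhere. Then $f^\rho[\hat v]=f[v]+O(\rho)$, and $\hat v^*=v^*$ wherever $\theta>0$. Consider the convex combination
$$g^\rho=(1-\rho\alpha)\big\{(1-\theta)f^\rho[\hat u]+\theta f^\rho[\hat v^*]\big\}+\rho\sum\alpha_if^\rho[\hat v_i].$$
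By (4.7), (4.8) and dominated convergence, $g^\rho=\bar g+\rho(h_0-cw)+o(\rho)$ in $L^p$. Lemma 3.2 then gives
$$g^\rho\circ T_\rho^{-1}=\bar g+\rho(h-cw)+o(\rho)\quad\text{in }W^{-1,p}.$$
Compose the controls $\hat u,\hat v^*,\hat v_i$ and their weights with $T_\rho^{-1}$. Lemma 3.1, with $y=y^\rho$ and $\varepsilon=\rho^2$, mixes them into a control $u_\rho$ satisfying (3.1).

To check (3.2), we first note that, uniformly in $x$,

$$
L^\rho[\hat u]\le\bar L+\rho b+\rho\kappa(w)+o(\rho).\tag{4.9}
$$

If neither (H₆) nor (H₇) is assumed, this follows from (4.8) and the mean value theorem once $\rho\|w\|_\infty\le s$. Otherwise it follows from (4.7), (4.8), uniform differentiability and $\bar L_yw\le\kappa(w)$.

If $L$ is independent of $u$, then $L^\rho[\hat v]=L^\rho[\hat u]$. If not, the definition of $U_s$ gives
$$L^\rho[\hat v]\le\max\{L^\rho[\hat u],\ \bar J-s+O(\rho)\}\qquad(v\in\mathscr U_s).$$
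The essential supremum of the right side of (4.9) tends to $\bar J$, so the second entry is irrelevant for small $\rho$. Since $T_\rho$ preserves essential suprema, (3.2) follows.

*Step 3: multipliers for fixed $s$.* Apply Proposition 3.4 with the sets $B_\varphi\cup F_\varphi^s$ and $B_\psi\cup F_\psi^s$. As the weights $\alpha_i$ are arbitrary,
$$z(f[v]-\bar g)\ge0\quad\text{a.e., for each }v\in\mathscr U_s .$$
On $R_s$, the functions $\bar f-\bar g$ and $f[v^*]-\bar g$ are nonzero and have opposite signs. Hence $z=0$, and so also $\nabla z=0$, a.e. on $R_s$.

It follows that $z\bar\xi=0$ and $cz=-\bar f_yz$, and that $\theta$ can be replaced by $0$ in $\langle h,z\rangle$. Thus (4.1) and (3.4) hold, (4.2) holds for this $s$, and (3.3) holds with the enlarged sets. Moreover,

$$
\int\alpha z(f[v]-\bar f)\,dx\ge0\qquad(v\in\mathscr U_s,\ 0\le\alpha\in L^\infty).\tag{4.10}
$$

Under the respective optional assumptions we also obtain (4.5) and

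$$
\int\beta z(f[v]-\bar f)\,dx+\langle\lambda,\beta(L[v]-\bar L)\rangle\ge0\qquad(v\in\mathscr U,\ 0\le\beta\in L^\infty),\tag{4.11}
$$
$$
\int\big\{\bar f\operatorname{div}(zX)+zX\cdot Df[\bar u]\big\}\,dx+\langle\lambda,X\cdot DL[\bar u]\rangle=0 .\tag{4.12}
$$

Equality holds in (4.12) because both $X$ and $-X$ are allowed.

*Step 4: the limit $s\downarrow0$.* Let $\mathscr N_s$ be the set of triples $(\lambda,\nu,\mu)$ with all the properties just listed, where $z=(A-\bar f_y)^{-1}(\nu+\mu)$. This set is nonempty and bounded.

The map from triples to $z$ is continuous from the weak star topology to the weak topology of $W_0^{1,p'}$. Hence all the conditions are weakly star closed; for (3.4) we use Lemma 2.1. As $s$ decreases, $\mathscr U_s$ grows, while $F_\varphi^s$, $F_\psi^s$ and $[\kappa_1^s,\kappa_2^s]$ shrink. The compact sets $\mathscr N_s$ are therefore nested and have a common element.

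This element satisfies (4.1), (4.2) and (3.4). It satisfies (3.3) because the open sets $\Omega\setminus(C_\psi\cup B_\varphi\cup F_\varphi^s)$ increase to $\Omega\setminus(C_\psi\cup B_\varphi)$, and likewise for the other sign. If $L_y$ is uniformly continuous as stated, then $\kappa_i^s\to\bar L_y$ uniformly, so $\nu=\bar L_y\lambda$.

Let $\{u^k\}$ be dense in $U$. In (4.10) take $v(x)=u^k$ where $u^k\in U_s(x)$, and $v=\bar u$ elsewhere. Letting $k$ and the rational number $s$ vary, and using continuity in $u$, we obtain (4.3). Lemma 3.5 applied to (4.11), together with the same density argument, gives (a). Finally, (4.12) is the weak form of (4.6), whose right side is a finite vector measure. ∎

REMARK 1. Theorem 4.1 contains [7, Theorem 5.1]. Extend $\mu$ to $L^\infty$ by the Hahn–Banach theorem, and take $\nu+\mu-\bar L_y\lambda$ as the multiplier called $\bar\mu$ there. By (4.2), $\lambda$ vanishes on each set $\{\bar L\le\bar J-s\}$ with $s>0$, which gives the remaining assertion of that theorem.

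REMARK 2. Suppose that $L$ is independent of $u$, and that $\sup_uf(x,\varphi,u)>A\varphi$ and $\inf_uf(x,\psi,u)<A\psi$ a.e. Then the locked sets are empty. With $B_\varphi=B_\psi=\emptyset$, the measure $\mu^-$ is carried by $C_\varphi$ and $\mu^+$ by $C_\psi$, however large the reaction is.

REMARK 3. Suppose that (H₅) holds and that $L[v]\le\bar J-s$ a.e. for some control $v$ and some $s>0$. Then (4.2) and (a) give $\lambda_*=0$ and $s\lambda_a\le C|z|$. So $\lambda$ is a function and $z\ne0$. For related regularity results under smooth mixed constraints, see [18].

In the next two examples, $\Omega=(-1,1)$, $Ay=-y''$ and $f=u$.

EXAMPLE 1. Let $\varphi=0$, $\psi=1$, $U=[-1,1]$ and $L=(y-(1-x^2)/4)^2$. The control $\bar u=-1$ has $\bar y=0$ and $\bar\xi=1$. It is a local minimiser in $L^\infty$, since every control $u\le0$ has state zero.

Conditions (4.1)–(4.2) force $z=0$ and $\mu=\frac12\delta_0$. The locked sets and $C_\psi$ are empty, so (3.3) with $B_\varphi=\emptyset$ requires $\mu\le0$. The theorem therefore rejects $\bar u$. Indeed, $u=\frac12$ has cost zero.

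If instead $U=[-1,0]$, the same pair is optimal and $\mu=\frac12\delta_0$ is still forced. Here $F_\varphi=\overline\Omega$. Thus the locked sets cannot be omitted from the theorem.

EXAMPLE 2. Let $\varphi=-1$, $\psi=1$, $U=\{0,1\}$ and $L=-y-(1-u)x^2$. No state touches an obstacle. For $0<t<1$, the control $\bar u=\chi_{(-t,t)}$ has cost $-t(1-t)$.

By (4.2), $\lambda$ is carried by $(-t,t)$ and acts on continuous functions as $\lambda_-\delta_{-t}+\lambda_+\delta_t$, with $\lambda_-+\lambda_+=1$. Then $z=-G\lambda<0$. Also $U_0(x)=\{0\}$ for $|x|>t$. Hence (4.1)–(4.3) hold for every $t$.

Identity (4.6), however, says that $-z(\pm t)=t\lambda_\pm$. The Green function gives $-z(t)-z(-t)=1-t$, so $t=\frac12$.

This remaining control is optimal. Suppose that $J(u)=-\tau<0$. Then $u\not\equiv0$, and $u$ vanishes a.e. outside the interval $\{y_u\ge\tau\}=[x_1,x_2]$. With $l=x_2-x_1$,
$$\frac{4\tau}{2-l}\le\frac{\tau}{1+x_1}+\frac{\tau}{1-x_2}=\int u\,dx\le l ,$$
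so $\tau\le\frac14$.

## 5. Sufficient conditions

In this section we add the following assumption to (H₁)–(H₄).

(H₈) $f_y$ and $L_y$ do not depend on $u$. For bounded $y$, $L_y$ is uniformly continuous in $y$, uniformly in $x$. Either $L$ is independent of $u$, or (H₅) holds.

The principle can then be expressed through $\bar y$ and $\bar J$ alone. Put
$$g_{\max}(x)=\lim_{\varepsilon\downarrow0}\sup\{f(x,\bar y(x),u):L(x,\bar y(x),u)<\bar J+\varepsilon\},$$
and define $g_{\min}$ with the infimum. These functions are measurable, since a countable dense set of values $u$ suffices. Also $g_{\min}\le\bar f\le g_{\max}$ a.e. Hence the *unavoidable reaction*
$$\xi^*=(A\bar y-g_{\max})^+-(g_{\min}-A\bar y)^+$$
lies between $0$ and $\bar\xi$.

DEFINITION 5.1. A *multiplier for* $(B_\varphi,B_\psi)$ is a triple $(z,\lambda,\mu)\in W_0^{1,p'}\times L^\infty(\Omega)^*\times\mathscr M(\Omega)$ satisfying (3.3), (3.4) and

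$$
\lambda\ge0,\qquad\langle\lambda,1\rangle=1,\qquad Az-\bar f_yz=\bar L_y\lambda+\mu,\tag{5.1}
$$
$$
z\big(f(x,\bar y,u)-A\bar y\big)+\lambda_a\big(L(x,\bar y,u)-\bar J\big)\ge0\quad\text{for a.e. }x\text{ and all }u\in U,\tag{5.2}
$$
$$
\langle\lambda_*,L[v]-\bar J\rangle\ge0\quad\forall v\in\mathscr U.\tag{5.3}
$$

The pair $(\bar y,\bar u)$ is *extremal* if a multiplier exists for all closed sets with $\operatorname{supp}(\xi^*)^+\subset B_\varphi\subset C_\varphi$ and $\operatorname{supp}(\xi^*)^-\subset B_\psi\subset C_\psi$.

For the last part of the next theorem we assume that contact can be released at no extra cost.

(H₉) For a.e. $x$ and each $u\in U$ there are $v_1,v_2\in U$ with
$$f(x,\varphi(x),v_1)\ge A\varphi(x),\quad f(x,\psi(x),v_2)\le A\psi(x),\quad L(x,\cdot,v_i)\le L(x,\cdot,u)\quad(i=1,2).$$

THEOREM 5.2. *Assume* (H₁)–(H₄) *and* (H₈).

(i) *Every stationary pair is extremal.*

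(ii) *Let $(\bar y,\bar u)$ be extremal. If $u_k\in\mathscr U$, $\rho_k\downarrow0$ and $(y_{u_k}-\bar y)/\rho_k$ converges uniformly, then*
$$\liminf_{k\to\infty}\frac{J(u_k)-\bar J}{\rho_k}\ge0 .$$

(iii) *Assume also* (H₉). *Then a feasible pair is stationary if and only if it has a multiplier for $(\emptyset,\emptyset)$. If, moreover, $f$ is affine in $y$ and $L$ is convex in $y$, this is equivalent to global optimality.*

The adjoint state may be unbounded, and (3.4) controls its sign only on the closed sets themselves. For (ii) we therefore need an approximation lemma.

LEMMA 5.3. *Let $z\in W_0^{1,p'}$ satisfy $Az\in\mathscr M(\Omega)$ and* (3.4). *There are functions $\zeta_j=\chi_jz\in H_0^1$, with $0\le\chi_j\le1$ and $\chi_j\to1$ a.e., such that $A\zeta_j\to Az$ weakly star in $\mathscr M(\Omega)$. Each $\zeta_j$ is nonnegative a.e. near $B_\varphi$ and nonpositive a.e. near $B_\psi$.*

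PROOF. We first recall a form of Kato's inequality. For $\eta\in W_0^{1,p'}$ with $A\eta\in\mathscr M(\Omega)$, and $M\ge0$,

$$
\|A(\eta-M)^+\|_{\mathscr M}\le2\|A\eta\|_{\mathscr M}.\tag{5.4}
$$

To see this, suppose first that $\eta\in W^{2,p}\cap H_0^1$. Let $\Phi$ be smooth and convex, zero on $(-\infty,0]$, with $0\le\Phi'\le1$. Then
$$A\Phi(\eta)=\Phi'(\eta)A\eta-\Phi''(\eta)\sum a_{ij}D_i\eta D_j\eta .$$
The subtracted term is nonnegative and has integral $\int\Phi'(\eta)A\eta\,dx$. So $\|A\Phi(\eta)\|_{L^1}\le2\|A\eta\|_{L^1}$. Let $\Phi\to(\cdot-M)^+$, and then approximate a general $A\eta$ weakly star by smooth functions of no larger mass. This proves (5.4).

Put $\eta=\min\{z^+,M\}=z^+-(z-M)^+$. By (F3), (F4) and (5.4), $\eta\in H_0^1(\Omega\setminus B_\psi)$ and $\|A\eta\|_{\mathscr M}\le4\|Az\|_{\mathscr M}$. Let $\Pi_j$ be the $a$-orthogonal projection onto
$$H_0^1(\{x\in\Omega:\operatorname{dist}(x,B_\psi)>1/j\}).$$
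Then $\Pi_j\eta\to\eta$ in $H_0^1$.

For $\phi\in H_0^1$, the function $\phi-\Pi_j\phi$ has least energy in its coset. By truncation, it takes values in any closed interval containing $0$ and the values of $\phi$. Thus $\Pi_j\eta\le\eta$ and $\|\Pi_j\phi\|_\infty\le2\|\phi\|_\infty$. Bounded functions in $H_0^1$ are $H_0^1$-limits of test functions with the same bound, so for $\phi\in C_c^\infty(\Omega)$,
$$|a(\Pi_j\eta,\phi)|=|a(\eta,\Pi_j\phi)|\le2\|A\eta\|_{\mathscr M}\|\phi\|_\infty .$$
Consequently $(\Pi_j\eta)^+$ lies between $0$ and $z^+$, vanishes near $B_\psi$, and satisfies $\|A(\Pi_j\eta)^+\|_{\mathscr M}\le16\|Az\|_{\mathscr M}$.

A diagonal sequence in $M$ and $j$ converges to $z^+$ in $L^1$ and a.e. Treat $z^-$ and $B_\varphi$ in the same way and subtract. With $\chi_j=1$ on $\{z=0\}$, all the assertions follow. ∎

PROOF OF THEOREM 5.2. By (H₈), for every control $u$ and $\eta\in C_0(\Omega)$,

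$$
f(\cdot,\bar y+\eta,u)=f[u]+\bar f_y\eta+r_f(\eta),\qquad L(\cdot,\bar y+\eta,u)=L[u]+\bar L_y\eta+r_L(\eta).\tag{5.5}
$$

The remainders do not depend on $u$, and $\|r_f(\eta)\|_{L^p}+\|r_L(\eta)\|_\infty=o(\|\eta\|_\infty)$.

(i) Use the reference system $\xi_0=\xi^*$, $c=-\bar f_y$, $\ell\equiv\bar J$, $\kappa_1=\kappa_2=\bar L_y$. Then $g_{\min}\le\bar g\le g_{\max}$. Consider the convex cone of finite sums
$$(h,b)=\sum\alpha_i\big(f[v_i]-\bar g,\ L[v_i]-\bar J\big),\qquad v_i\in\mathscr U,\quad0\le\alpha_i\in L^\infty,$$
and put $\alpha=\sum\alpha_i$. By (5.5), such a pair is a variation if there are controls $u_\rho$ with

$$
\|f[u_\rho]-\bar g-\rho h\|_{-1,p}\le C\rho^2,\qquad L[u_\rho]\le\bar J+\rho b+\rho^2 .\tag{5.6}
$$

Choose controls $u^\pm$ with $L[u^\pm]<\bar J+\rho^2$, $f[u^+]>g_{\max}-\rho^2$ and $f[u^-]<g_{\min}+\rho^2$. There is a measurable $\theta$, with values in $[0,1]$, such that
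$$|\theta f[u^+]+(1-\theta)f[u^-]-\bar g|\le\rho^2 .$$

If $L$ is independent of $u$, use Lemma 3.1 to mix $u^+,u^-,v_i$ with the weights $(1-\rho\alpha)\theta$, $(1-\rho\alpha)(1-\theta)$, $\rho\alpha_i$. Then (5.6) holds because $\bar L\le\bar J+\rho\alpha(\bar L-\bar J)$ for small $\rho$.

Under (H₅), select controls $\hat u^\pm$ with
$$f[\hat u^\pm]=(1-\rho\alpha)f[u^\pm]+\rho\sum\alpha_if[v_i],\qquad L[\hat u^\pm]\le\bar J+\rho b+\rho^2,$$
and mix them with the weights $\theta$ and $1-\theta$. Again (5.6) holds.

Now apply Proposition 3.4. Since $z\xi^*=0$, we have $z\bar g=zA\bar y$. Lemma 3.5 and the separability of $U$ turn (3.6) into (5.2)–(5.3).

(ii) Write $y_k=y_{u_k}$ and $w_k=(y_k-\bar y)/\rho_k\to w\in C_0(\Omega)$. Suppose that, along a subsequence, $J(u_k)\le\bar J-\tau\rho_k$ with $\tau>0$. By (5.5), there are numbers $\varepsilon_k\to0$ such that

$$
\bar J-L[u_k]\ge\rho_k(\tau+\bar L_yw-\varepsilon_k)\quad\text{a.e.}\tag{5.7}
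$$

Clearly $w\ge0$ on $C_\varphi$ and $w\le0$ on $C_\psi$. Put
$$B_\varphi=C_\varphi\cap\{w=0\},\qquad B_\psi=C_\psi\cap\{w=0\}.$$
If $y_k(x_k)=\varphi(x_k)$, then $w_k(x_k)\le0$, so every cluster point of $(x_k)$ lies in $B_\varphi$. Hence each neighbourhood $O$ of $B_\varphi$ contains $\{y_k=\varphi\}$ for large $k$. The same holds for $\psi$.

For measurable $E\subset\Omega\setminus O$, weak convergence in $W^{2,p}$, (1.3), (5.7) and Fatou's lemma give
$$\int_EA\bar y\,dx=\lim\int_EAy_k\,dx\le\limsup\int_Ef[u_k]\,dx\le\int_Eg_{\max}\,dx .$$
Thus $\operatorname{supp}(\xi^*)^+\subset B_\varphi$, and symmetrically $\operatorname{supp}(\xi^*)^-\subset B_\psi$.

Take a multiplier for these sets, and take $\zeta_j$ from Lemma 5.3. For fixed $j$ and large $k$ we have $\zeta_j\xi_{u_k}\ge0$. Also
$$(A-\bar f_y)w_k=\frac{f[u_k]-A\bar y+\xi_{u_k}}{\rho_k}+o(1)\quad\text{in }L^p .$$
Multiply by $\zeta_j$, integrate, use (5.2) and (5.7), and let $k\to\infty$. This gives
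$$\int w\,d\big((A-\bar f_y)\zeta_j\big)\ge\int\chi_j\lambda_a(\tau+\bar L_yw)\,dx .$$
By (5.3) and (5.7), $\langle\lambda_*,\tau+\bar L_yw\rangle\le0$. Letting $j\to\infty$ and using (5.1), we obtain
$$\langle\lambda,\bar L_yw\rangle+\int w\,d\mu\ge\langle\lambda,\tau+\bar L_yw\rangle,$$
that is, $\int w\,d\mu\ge\tau$. But $\mu^+$ is carried by $C_\psi\cup B_\varphi$, where $w\le0$, and $\mu^-$ is carried by $C_\varphi\cup B_\psi$, where $w\ge0$. This is a contradiction.

(iii) For any state $y$, we have $Ay=A\varphi$ a.e. on $\{y=\varphi\}$ and $Ay=A\psi$ a.e. on $\{y=\psi\}$. Applying (H₉) with $u=\bar u(x)$ therefore gives $\xi^*=0$. Necessity now follows from (i).

Conversely, let $(z,\lambda,\mu)$ be a multiplier for $(\emptyset,\emptyset)$, and let $u\in\mathscr U$. At a.e. point where $\xi_u\ne0$, (H₉) and (H₈) provide $v\in U$ and $t\in(0,1]$ with
$$\xi_u=t\big(f(x,\bar y,v)-f[u]\big),\qquad L(x,\bar y,v)\le L[u].$$
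Averaging (5.2) at $u(x)$ and $v$, with the weights $1-t$ and $t$, gives

$$
z(f[u]+\xi_u-A\bar y)+\lambda_a(L[u]-\bar J)\ge0 .\tag{5.8}
$$

This also holds where $\xi_u=0$.

Put $\eta=y_u-\bar y$. By (3.3), $\int\eta\,d\mu\le0$. Testing (5.1) with $\eta$, and using (5.5), (5.8) and (5.3), we get
$$
\begin{aligned}
\langle\lambda,\bar L_y\eta\rangle&\ge\int z\big(f[u]+\xi_u-A\bar y+r_f(\eta)\big)\,dx\\
&\ge\langle\lambda,\bar J-L[u]\rangle+\int z\,r_f(\eta)\,dx .
\end{aligned}
$$
Since $J(u)\ge\langle\lambda,L(\cdot,y_u,u)\rangle$, it follows that
$$J(u)-\bar J\ge\int z\,r_f(\eta)\,dx+\langle\lambda,r_L(\eta)\rangle .$$
The right side is $o(\|\eta\|_\infty)$, so the pair is stationary. If $f$ is affine and $L$ is convex in $y$, then $r_f=0$ and $r_L\ge0$, so the pair is optimal. ∎

REMARK 4. Part (iii) characterises the optimal pairs of the membrane problem $f=u$, $L=|y-y_d|^2$, with $y_d\in L^\infty$. It applies to every compact $U\subset\mathbb R$, convex or not, with $A\varphi\le\max U$ and $A\psi\ge\min U$ a.e. Without (H₉), we do not claim that extremal pairs are stationary: part (ii) excludes only descent along uniformly convergent difference quotients.
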